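\documentclass[a4paper,preprint,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathop{\mathrm{Av}}\nolimits}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\begin{document}

\title{Bounded multistability and memory effects in noisy, randomly wired
Boolean networks with arbitrary rules}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An entropy method is used to bound the number of activity patterns that a
Boolean network can sustain when its wiring is random but its rules are chosen
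freely, with full knowledge of the wiring. Each of $N$ sites reads $k$ random
sites, updates are synchronous, and every output is flipped with a fixed
probability $0<p<1/2$. We prove that, at any fixed resolution $\epsilon$, this
number does not grow with $N$. With high probability over the wiring, every
assignment of rules admits a list of $M(k,p,\epsilon)$ patterns such that the
site activities, averaged over any sufficiently long time window and from any
initial state, are within expected root-mean-square distance $\epsilon$ of the
list. Selection or learning of the rules therefore cannot produce a growing
number of macroscopically distinct cell types, stored words or glassy states.
The bound fails when each site may also read its own state. For large $k$ and
small $p$ there are then rules with $\rme^{cN/L}$ well separated activity
patterns over windows of any fixed, sufficiently large length $L$.
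\end{abstract}

\maketitle

\section{Introduction}

Kauffman proposed that the cell types of an organism are the attractors of a
randomly wired Boolean network (BN), and that their number increases with the
number $N$ of genes~\cite{Kauffman,Origins}. Counting the long-lived states of
such networks has been a central problem ever since. Without noise, the mean
number of attractors of the critical model is
superpolynomial~\cite{Samuelsson}, although most of them do not survive small
timing perturbations~\cite{Klemm}. Fixed points have recently been counted for
several sparse ensembles~\cite{Marcus}. With thermal noise~\cite{Peixoto}
exact attractors disappear, and a state is naturally described by the average
activity of each site.

When the Boolean functions are sampled independently of the wiring, the
dynamics over a fixed number of steps is described by the annealed
approximation~\cite{DerridaPomeau,DerridaWeisbuch}, and in more detail by the
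generating functional analysis of Mozeika and Saad~\cite{MS-PRL,MS}. These
authors bounded the noise level at which an ordered phase can exist, uniformly
over unbiased distributions of functions, and asked whether a spin-glass phase
can occur at lower noise. They also showed that their equations no longer
close on a few order parameters when a site reads its own state, as it does in
a model of the yeast cell cycle~\cite{Li}. Simulations indicate that such
self-inputs increase the number of attractors of noiseless
networks~\cite{Montagna}.

The rules of a genetic or neural network, however, have been selected or
learned, and are correlated with its wiring. A disorder average does not
describe them. On a given wiring there are $2^{2^kN}$ assignments of $k$-input
functions, and the question is what the best of them can do. For threshold
functions storing random patterns on a sparse random wiring, the capacity is
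proportional to the connectivity~\cite{DGZ,Gardner}. These calculations leave
open what general functions and specially constructed patterns can achieve.
The bounds of Evans and Schulman~\cite{ES99,ES03} allow arbitrary functions,
but are informative only at high noise. At low noise a \emph{designed} wiring
can store a number of bits proportional to its size~\cite{Taylor,Kuznetsov};
see~\cite{Kumar} for a recent construction with superpolynomially many
attractors.

In this paper we show that random wiring is an obstruction which no choice of
rules overcomes. For fixed connectivity and any fixed positive noise, the
number of time-averaged activity patterns that can be told apart at a given
resolution is bounded independently of $N$. The result holds simultaneously
for all rules, all initial states and all sufficiently long time windows. To
our knowledge no such bound was previously available at low noise. We also
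show that the obstruction is removed by one step of memory: if sites may read
their own state, then for large connectivity and small noise the same wiring
supports exponentially many patterns over any fixed, sufficiently long window.

The upper bound starts from an entropy inequality for colorings of the wiring.
Inequalities of this kind originate in Bowen's $f$-invariant~\cite{Bowen} and
in the work of Backhausz and Szegedy on typical processes~\cite{BS}; the
functional that appears is the Bethe entropy (cf.~\cite{COP}). We combine it
with the tensorization of maximal correlation~\cite{Witsenhausen} and with a
conditioning argument in the spirit of the pinning
lemma~\cite{Montanari,RT}. The construction with memory rests on the
fault-tolerant cellular automaton of G\'acs~\cite{Gacs}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:method}
derives an inequality that limits the dependence among the inputs of a site.
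Section~\ref{sec:results} contains the theorems, first for networks without
memory and then for networks with memory. Section~\ref{sec:discussion}
discusses their scope. The counting arguments and the details of the
construction are given in two appendices.

\section{Model\label{sec:model}}

The network consists of $N$ spins $S_i(t)\in\{-1,1\}$. Site $i$ has $k\geq2$
input slots, pointing to sites $i_1,\ldots,i_k$. These $kN$ pointers, which we
call the \emph{wiring}, are independent and uniform on $\{1,\ldots,N\}$. As
in~\cite{MS}, all sites are updated at once according to
\begin{equation}
S_i(t+1)=\eta_i(t)\,\alpha_i\big(S_{i_1}(t),\ldots,S_{i_k}(t)\big),
\label{eq:dynamics}
\end{equation}
where the $\eta_i(t)\in\{-1,1\}$ are independent and equal $-1$ with
probability $p\in(0,1/2)$. We put $\rho=1-2p$, which is $\tanh\beta$ in the
notation of~\cite{MS}. The \emph{rules} $\alpha_i:\{-1,1\}^k\to\{-1,1\}$ are
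arbitrary. Both they and the initial state may depend on the whole wiring.

``With high probability'' (w.h.p.) refers to the wiring only, as $N\to\infty$
with all other parameters fixed. Terms written $o(1)$ are uniform in the rules
and initial states. Outside the counting arguments for the wiring,
expectations and entropies are taken with the wiring held fixed. We write
$\Av_i=N^{-1}\sum_i$ and $\|z\|^2=\Av_i z_i^2$. The observables of interest
are the mean trajectory from an initial state $x$ and the \emph{activity
profile} of a run over a window of length $L$,
\begin{equation}
m^x_i(t)=\E_xS_i(t),\qquad A_i(t,L)=\frac1L\sum_{s=t+1}^{t+L}S_i(s).
\end{equation}

For a word $w$ in the letters $1,\ldots,k$, define the site $i_w$ by
$i_\emptyset=i$ and $i_{wj}=(i_w)_j$. Two properties of the wiring hold w.h.p.
First, for any fixed radius, all but $o(N)$ sites have a neighborhood that is
a tree, and all but $o(N^2)$ pairs of sites have disjoint neighborhoods. Edge
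directions are ignored here, and both statements follow from the usual first
moment estimates. Second, for any fixed $w$, the numbers
$n_w(v)=\#\{i:i_w=v\}$ satisfy
\begin{equation}
\Av_v n_w(v)^2\leq |w|+2
\label{eq:outdegree}
\end{equation}
(see Appendix~\ref{app:counting}).

Suppose that the neighborhood of $i$ of some radius is a tree, and place the
space-time point $(i_w,t)$ on \emph{diagonal} number $t+|w|$.
By~(\ref{eq:dynamics}), a spin is computed from spins on its own diagonal.
Thus, for a deterministic initial state, the diagonals numbered up to that
radius are mutually independent, and each is a noisy read-once formula
(cf.~\cite{DerridaWeisbuch}). In particular the spins of $i$ at different
times are independent, and so are the spins $S_{i_w}(t)$ at a common time $t$,
as long as they lie on these diagonals. This is the property that a self-input
destroys.

\section{Entropic analysis\label{sec:method}}

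Dependence among random variables will be measured by the total correlation
\begin{equation}
\TC(X_1,\ldots,X_n)=\sum_aH(X_a)-H(X_1,\ldots,X_n),
\end{equation}
the relative entropy of their joint law with respect to the product of its
marginals. Logarithms are natural. The total correlation does not increase if
each $X_a$ is replaced by a function of itself. If the variables are divided
into groups, it equals the total correlation between the groups plus the sum
of the total correlations within them.

\subsection{Two general inequalities}

The first inequality says that noise destroys the correlation between two
replicas whenever the inputs of each gate are independent.

\begin{proposition}\label{prop:contraction}
Let a complete $k$-ary read-once formula of depth $d$, with arbitrary gates,
be evaluated twice with independent noise. Suppose that the pairs of spins
$(X_w,X'_w)$ supplied at different leaves $w$ are independent. Then the two
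outputs have covariance at most $\rho^{2d}$ in absolute value.
\end{proposition}

\begin{proof}
Consider one gate $\alpha$ with independent input pairs $(X_j,X'_j)$. Let
$r_j$ be their correlation coefficients, with $r_j=0$ if either variable is
constant. Let $u_j,u'_j$ be the standardized nonconstant inputs, and expand
$\alpha(X)$ and $\alpha(X')$ in the orthonormal products
$u_J=\prod_{j\in J}u_j$ and $u'_J=\prod_{j\in J}u'_j$. Since
$\E u_Ju'_{J'}=\delta_{J;J'}\prod_{j\in J}r_j$, the Cauchy--Schwarz inequality
bounds the correlation coefficient of $\alpha(X)$ and $\alpha(X')$ by
$\max_j|r_j|$ in absolute value. The noise multiplies the covariance by
$\rho^2$. It does not decrease the variances, since $1-\rho^2m^2\geq1-m^2$.
The claim follows by induction on $d$.
\end{proof}

The second inequality concerns the wiring alone. A \emph{random coloring} is a
random vector $c=(c_1,\ldots,c_N)$ with entries in a finite set $\mathcal A$.
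Its law may depend on the wiring in any way. We call it
\emph{$\lambda$-decorrelated} if, for every slot $j$ and color $\sigma$,
\begin{equation}
\Av_i\Av_{i'}\big|\Cov\big(\1[c_{i_j}=\sigma],\1[c_{i'_j}=\sigma]\big)\big|
\leq\lambda .
\label{eq:decorrelated}
\end{equation}

\begin{proposition}\label{prop:bethe}
For every finite $\mathcal A$ and $\delta>0$ there is
$\lambda=\lambda(k,\mathcal A,\delta)>0$ such that, w.h.p., every
$\lambda$-decorrelated random coloring satisfies
\begin{equation}
\frac{H(c)}{N}\leq\Av_i\Big[H(c_i\mid c_{i_1},\ldots,c_{i_k})
-\TC(c_{i_1},\ldots,c_{i_k})\Big]+\delta .
\label{eq:bethe}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:counting}. Because the rules do not appear
in this statement, no union bound over rules will be needed.

\subsection{Two replicas with an unknown initial state\label{sec:replicas}}

Fix integers $1\leq D\leq T$. Call a site \emph{good} if its neighborhood of
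radius $3T$ is a tree. Run two replicas $S,S'$ from the same initial state
with independent noise, and write $Y_i(t)=(S_i(t),S'_i(t))$ and
$Y_i[s,T]=(Y_i(s),\ldots,Y_i(T))$. For $0\leq s\leq T$, the \emph{record} of
site $i$ is
\begin{equation}
c^s_i=\big(Y_{i_w}[s,T]\big)_{|w|\leq D}.
\end{equation}
Records take values in finite sets that do not depend on $N$. Choose
$\lambda$ so that Proposition~\ref{prop:bethe} applies to each of these $T+1$
sets with $\delta=1/T$.

We first show that any large family of initial states contains a subfamily on
which the records are decorrelated. Associate with an initial state $x$ the
vector $\phi^x$ with coordinates $\Pr_x(c^s_{i_j}=\sigma)$, indexed by
$(i,j,s,\sigma)$. Divide the Euclidean inner product by $Nk(T+1)$, so that all
inner products of such vectors lie in $[0,1]$. Given $n\geq2$, Ramsey's
theorem provides a number $M$, depending only on $n$, such that any $M$ states
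include $n$ states $x^1,\ldots,x^n$ whose pairwise inner products lie in one
interval of length $1/n$. Their Gram matrix differs from a constant matrix by
a matrix of squared Frobenius norm at most $n+1$. The Gram matrix of the
centered vectors therefore has squared Frobenius norm at most $n+1$.

Let $\theta$ be uniform on $\{1,\ldots,n\}$, and abbreviate $\phi^{x^\theta}$
and $m^{x^\theta}$ to $\phi^\theta$ and $m^\theta$. The covariance operator of
$\phi^\theta$ has the same nonzero eigenvalues as the centered Gram matrix
divided by $n$. Hence, for every $j,s,\sigma$,
\begin{equation}
\Av_i\Av_{i'}\big|\Cov\big(\phi^\theta_{i,j,s,\sigma},
\phi^\theta_{i',j,s,\sigma}\big)\big|\leq k(T+1)\sqrt{2/n}.
\label{eq:ramsey}
\end{equation}
Fix $n$ so that the right side is at most $\lambda/2$. This determines
$M=M(k,T,D)$.

From now on both replicas start from $x^\theta$, and all entropies include the
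randomness of $\theta$. Define
\begin{equation}
\tau_i(s)=\TC\big(c^s_{i_1},\ldots,c^s_{i_k}\big),\qquad
a_s=\Av_iI\big(\theta;Y_i(s)\mid Y_i[s+1,T]\big),
\end{equation}
with no conditioning when $s=T$. Note that $a_s\leq\log4$, and that by the
chain rule
\begin{equation}
\sum_{s=0}^Ta_s=\Av_iI\big(\theta;Y_i[0,T]\big).
\label{eq:chain}
\end{equation}

\begin{proposition}\label{prop:main}
W.h.p., for all rules, all initial states $x^1,\ldots,x^n$ selected as above,
and all $0\leq s\leq T$,
\begin{equation}
\Av_i\tau_i(s)\leq a_s+2/T .
\label{eq:main}
\end{equation}
\end{proposition}

\begin{proof}
Consider a process \emph{restarted} at time $s$. Given $\theta$, its $2N$
spins at time $s$ are independent, with means $m_i^\theta(s)$, and they then
evolve by~(\ref{eq:dynamics}).

The records of $i,i_1,\ldots,i_k$ are functions of the spins at time $s$ at
the sites $i_w$ with $|w|\leq D+1+T-s$, and of later noise. If $i$ is good,
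these spins are independent given $\theta$ in the original process as well.
The joint law of $\theta$ and these records is then the same in the two
processes. Moreover, if $i$ and $i'$ have disjoint neighborhoods of radius
$3T$, the records of $i_j$ and $i'_j$ are independent given $\theta$. So for
all but $o(N^2)$ pairs the covariance in~(\ref{eq:decorrelated}) equals the
one in~(\ref{eq:ramsey}). The records of the restarted process thus form a
$\lambda$-decorrelated coloring $c$, and Proposition~\ref{prop:bethe} applies.

Let $h=-p\log p-(1-p)\log(1-p)$. The coloring $c$ determines the whole
restarted trajectory, so
\begin{equation}
\frac{H(c)}N\geq\frac{H(c\mid\theta)}N
=\Av_iH\big(Y_i(s)\mid\theta\big)+2(T-s)h .
\label{eq:lower}
\end{equation}
Given $c_{i_1},\ldots,c_{i_k}$, the only unknown part of $c_i$ is $Y_i[s,T]$,
and $Y_i[s+1,T]$ is determined by $2(T-s)$ noise variables. For good $i$ this
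gives
\begin{equation}
H(c_i\mid c_{i_1},\ldots,c_{i_k})\leq2(T-s)h+H\big(Y_i(s)\mid Y_i[s+1,T]\big).
\label{eq:upper}
\end{equation}
When (\ref{eq:lower}) and (\ref{eq:upper}) are inserted in~(\ref{eq:bethe}),
the noise entropy cancels:
\[
\Av_i\tau_i(s)\leq\Av_i\Big[H\big(Y_i(s)\mid Y_i[s+1,T]\big)
-H\big(Y_i(s)\mid\theta\big)\Big]+\frac1T+o(1).
\]
For good $i$ we have $H(Y_i(s)\mid\theta)=H(Y_i(s)\mid\theta,Y_i[s+1,T])$,
because different diagonals are independent given $\theta$. The average on the
right is therefore $a_s+o(1)$.
\end{proof}

Inequality~(\ref{eq:main}) is the main tool of the paper. Its left side
measures dependence over the entire window $[s,T]$, whereas its right side is
the information on $\theta$ contributed by a single time step.

We need two supplements. For $d\leq D$, let $K_i^d(s)$ be the total
correlation of the $k^d$ histories $Y_{i_w}[s,T]$ with $|w|=d$. Grouping the
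words by their first letter gives
$K_i^d(s)\leq\tau_i(s)+\sum_jK^{d-1}_{i_j}(s)$, and hence
$K_i^d(s)\leq\sum_{|w|<d}\tau_{i_w}(s)$. By the Cauchy--Schwarz inequality,
(\ref{eq:outdegree}) and (\ref{eq:main}),
\begin{equation}
\Av_i\sqrt{K_i^d(s)}\leq\sum_{|w|<d}\Av_vn_w(v)\sqrt{\tau_v(s)}
\leq k^{2d}\sqrt{a_s+2/T},
\label{eq:leaves}
\end{equation}
where we used $k^d\sqrt{d+1}\leq k^{2d}$. The second supplement is a form of
Proposition~\ref{prop:contraction} for dependent leaves.

\begin{proposition}\label{prop:robust}
Let $i$ be good, let $1\leq d\leq D$, and put $Z(t)=(Y_{i_w}(t))_{|w|=d}$. Let
$R\subseteq\{0,\ldots,T-d\}$ and $U=(Z(t'))_{t'\in R}$. For every
$t\in\{0,\ldots,T-d\}\setminus R$,
\begin{equation}
\E\,\Var\big(m_i^\theta(t+d)\mid U\big)\leq\rho^{2d}+5\sqrt{\TC(Z(t)\mid U)},
\label{eq:robust}
\end{equation}
where $\TC(Z(t)\mid U)$ is the conditional total correlation of the $k^d$
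components of $Z(t)$.
\end{proposition}

\begin{proof}
Given $\theta$, diagonal $t+d$ is independent of $U$. Thus, given $\theta$ and
$U$, the spins $S_i(t+d)$ and $S'_i(t+d)$ are independent with mean
$m_i^\theta(t+d)$. Their covariance given $U=u$ is therefore
$\Var(m_i^\theta(t+d)\mid U=u)$.

These two spins are the outputs of a read-once formula with leaves $Z(t)$,
whose gate noise is independent of $(Z(t),U)$. By Pinsker's inequality, the
law of $Z(t)$ given $U=u$ is within total variation distance
$\Delta=\sqrt{\TC(Z(t)\mid U=u)/2}$ of a product over the leaves. Replacing it
by this product changes the covariance of the outputs by at most $6\Delta$.
Now apply Proposition~\ref{prop:contraction} and average over $u$, using the
concavity of the square root.
\end{proof}

\section{Results\label{sec:results}}

We first use these inequalities to bound the number of mean trajectories of
the model~(\ref{eq:dynamics}), and then the number of its activity profiles.
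After that we turn to networks with memory, for which the bound fails.

\subsection{Boolean networks}

\subsubsection{Mean trajectories}

\begin{theorem}\label{thm:trajectories}
Fix $k\geq2$ and $p\in(0,1/2)$, and let
$\kappa=\min\{1,\log(1/\rho)/\log k\}$. There is a constant $C=C(k,p)$, and
for every $T\geq C$ an integer $M_T=M_T(k)$, such that w.h.p.\ the wiring has
the following property. For every assignment of rules, any $M_T$ initial
states include two, $x$ and $y$, with
\begin{equation}
\frac1T\sum_{t=1}^T\|m^x(t)-m^y(t)\|^2\leq C\,T^{-\kappa^2/32}.
\label{eq:trajectories}
\end{equation}
The rules may also depend on time in any prescribed way.
\end{theorem}

\begin{proof}
Put $D=\lfloor\log T/(16\log k)\rfloor$ and $r=\lceil\sqrt T\rceil$, and take
$M_T=M(k,T,D)$ from Section~\ref{sec:replicas}. Nothing in
Section~\ref{sec:method} requires the rules to be constant in time. From the
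given states select $x^1,\ldots,x^n$ as described there. Below, $C_1,C_2,
\ldots$ depend only on $k$ and $p$, and $T$ is large.

We apply~(\ref{eq:leaves}) twice. The first application uses only
$a_0\leq\log4$, and shows that most of the $a_s$ are small. The second uses
this conclusion to show that the leaves are nearly independent at most times.

\emph{Step 1: the information per time step is small.} Let $i$ be good, take
$d=D$ in Proposition~\ref{prop:robust}, and write $K=K_i^D(0)$. For a set of
times $R$, let $f(R)$ be the total correlation of the $k^D$ partial histories
$(Y_{i_w}(t))_{t\in R}$, $|w|=D$. Then $0\leq f(R)\leq K$. Since conditioning
reduces entropy,
\[
f(R\cup\{t\})-f(R)
=\sum_{|w|=D}H\big(Y_{i_w}(t)\mid(Y_{i_w}(t'))_{t'\in R}\big)-H(Z(t)\mid U)
\geq\TC(Z(t)\mid U).
\]
Start from $R=\emptyset$, and add a time $t\leq T-D$ to $R$ as long as there
is one with $\TC(Z(t)\mid U)>K/r$. The process stops with $|R|\leq r$. For the
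resulting $U$, and all $t\leq T-D$ outside $R$,
Proposition~\ref{prop:robust} gives
\begin{equation}
\E\,\Var\big(m_i^\theta(t+D)\mid U\big)\leq\rho^{2D}+5\sqrt{K/r}.
\label{eq:pinned}
\end{equation}

The variables $Y_i(0),\ldots,Y_i(T)$ lie on different diagonals, and $U$
consists of pieces of single diagonals. They are therefore independent given
$(\theta,U)$, and
\begin{equation}
I\big(\theta;Y_i[0,T]\big)\leq H(U)+\sum_{t=0}^TI\big(\theta;Y_i(t)\mid U\big).
\label{eq:split}
\end{equation}
The term $H(U)$ and the terms with $t<D$ or $t-D\in R$ contribute at most
$(rk^D+D+r)\log4$. For every other $t$, the two replicas are independent given
$(\theta,U)$, with mean $m_i^\theta(t)\in[-\rho,\rho]$. The relative entropy
of a spin of mean $m$ with respect to one of mean $\bar m$ is at most their
$\chi^2$ divergence $(m-\bar m)^2/(1-\bar m^2)$. Hence
\[
I\big(\theta;Y_i(t)\mid U\big)\leq2I\big(\theta;S_i(t)\mid U\big)
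\leq\frac2{1-\rho^2}\,\E\,\Var\big(m_i^\theta(t)\mid U\big).
\]
Insert this and~(\ref{eq:pinned}) in~(\ref{eq:split}) and average over $i$.
Using~(\ref{eq:chain}), and~(\ref{eq:leaves}) with $a_0+2/T\leq4$, we obtain
\begin{equation}
\frac1{T+1}\sum_{s=0}^Ta_s
\leq C_1\Big(\rho^{2D}+\frac{k^{2D}}{\sqrt r}+\frac{rk^D}T\Big)+o(1)
\leq C_2T^{-\kappa/8}.
\label{eq:rate}
\end{equation}
The last step uses $k^{2D}\leq T^{1/8}$ and
$\rho^{2D}\leq\rho^{-2}T^{-\kappa/8}$.

\emph{Step 2: the means hardly depend on $\theta$.} Apply
Proposition~\ref{prop:robust} with $R=\emptyset$ and the smaller depth
$d=\lfloor\kappa\log T/(64\log k)\rfloor$. Since $\TC(Z(t))\leq K_i^d(t)$,
inequality~(\ref{eq:leaves}) gives, for $0\leq t\leq T-d$,
\[
\Av_i\Var\,m_i^\theta(t+d)\leq\rho^{2d}+5k^{2d}\sqrt{a_t+2/T}+o(1).
\]
Average over $t$, bound the variances at times before $d$ by one, and
use~(\ref{eq:rate}). As $k^{2d}\leq T^{\kappa/32}$ and
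$\rho^{2d}\leq\rho^{-2}T^{-\kappa^2/32}$, the result is
\[
\frac1T\sum_{t=1}^T\Av_i\Var\,m_i^\theta(t)
\leq\rho^{2d}+C_3k^{2d}T^{-\kappa/16}+\frac dT+o(1)
\leq C_4T^{-\kappa^2/32}.
\]
The left side of~(\ref{eq:trajectories}), averaged over pairs of distinct
members of $x^1,\ldots,x^n$, is $2n/(n-1)\leq4$ times this quantity. Some pair
therefore satisfies~(\ref{eq:trajectories}).
\end{proof}

\subsubsection{Long-lived states}

Theorem~\ref{thm:trajectories} involves only $T$ steps, but it holds for all
initial states. The Markov property then extends it to arbitrarily late and
arbitrarily long windows.

\begin{theorem}\label{thm:list}
Fix $k\geq2$, $p\in(0,1/2)$ and $\epsilon\in(0,1)$. There are integers $M$ and
$L_0$, depending only on $k,p,\epsilon$, such that w.h.p.\ the wiring has the
following property. For every assignment of time-independent rules there are
vectors $z^1,\ldots,z^M\in[-1,1]^N$ such that, for every initial distribution,
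every $t\geq0$ and every $L\geq L_0$,
\begin{equation}
\E\min_a\|A(t,L)-z^a\|\leq\epsilon
\qquad\text{and}\qquad
\min_a\|\E A(t,L)-z^a\|\leq\epsilon .
\label{eq:list}
\end{equation}
For fixed $k$ and $p$, $L_0$ is at most polynomial in $1/\epsilon$.
\end{theorem}

\begin{proof}
Choose $T\geq\max\{C,32/\epsilon^2\}$ so that the right side
of~(\ref{eq:trajectories}) is at most $(\epsilon/4)^2$. Take a maximal family
of initial states whose mean profiles $\E_xA(0,T)$ are more than $\epsilon/4$
apart. By Theorem~\ref{thm:trajectories} and the convexity of the squared
norm, it has fewer than $M_T$ members. Let $\mathcal C$ be the convex hull of
their mean profiles. By maximality, every $\E_xA(0,T)$ is within $\epsilon/4$
of $\mathcal C$.

The spins of a good site at times $1,\ldots,T$ are independent, so
\[
\E_x\|A(0,T)-\E_xA(0,T)\|^2\leq1/T+o(1)\leq(\epsilon/4)^2 .
\]
Thus $A(0,T)$ has expected distance at most $\epsilon/2$ from $\mathcal C$,
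whatever the initial state. By the Markov property the same is true of
$A(t,T)$ for every $t$.

Let $L\geq L_0=\lceil8T/\epsilon\rceil$ and cut the window into blocks of
length $T$. Dropping the incomplete block changes the profile by at most
$2T/L\leq\epsilon/4$. The distance to $\mathcal C$ is a convex function. Hence
$A(t,L)$ has expected distance at most $3\epsilon/4$ from $\mathcal C$, and
its mean has distance at most $3\epsilon/4$.

Finally we use Maurey's sampling argument~\cite{Pisier}. A point of
$\mathcal C$ is the mean of a distribution on the generators of $\mathcal C$,
and the average of $q$ independent samples approximates it with mean square
error at most $1/q$. With $q=\lceil16/\epsilon^2\rceil$, the at most $M_T^q$
possible averages come within $\epsilon/4$ of every point of $\mathcal C$.
They form the required list.
\end{proof}

\begin{corollary}\label{cor:states}
Under the conditions of Theorem~\ref{thm:list}, w.h.p.\ the following hold for
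every assignment of time-independent rules. All windows have length at least
$L_0$.

(i) A family of initial distributions whose mean activity profiles are
pairwise more than $2\epsilon$ apart has at most $M$ members.

(ii) Let $\mathcal W\subseteq\{-1,1\}^N$ have minimum Hamming distance at
least $\Delta N$. Suppose that for each $\xi\in\mathcal W$ there are an
initial state and a window over which the expected fraction of spins differing
from $\xi$ is, on average, at most $\Delta/2-\epsilon$. Then
$|\mathcal W|\leq M$.
\end{corollary}

\begin{proof}
In (i), no two of the profiles can be within $\epsilon$ of the same $z^a$. In
(ii), the mean profile $z$ belonging to $\xi$ satisfies
$\Av_i|z_i-\xi_i|\leq\Delta-2\epsilon$. Distinct words satisfy
$\Av_i|\xi_i-\xi'_i|\geq2\Delta$, so their profiles are at least $4\epsilon$
apart, and (i) applies.
\end{proof}

Part (ii) says that a randomly wired network, used as an associative or
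fault-tolerant memory in this sense, stores a bounded number of bits. Part (i)
bears on the spin-glass question of~\cite{MS}. For independently sampled
balanced functions that question has an elementary answer. At zero
magnetization, the Fourier expansion in Proposition~\ref{prop:contraction}
turns the equation for the Edwards--Anderson parameter $q$ into
$|q|\leq\rho^2|q|$, so $q=0$. Rules adapted to the wiring can have $q>0$ at
zero magnetization, as a random gauge transformation of the majority network
shows. Part (i) says that even such rules cannot produce the proliferation of
macroscopically distinct states that characterizes a glass.

\subsection{Boolean networks with memory}

We now allow each site to read its own state as well as its $k$ random inputs:
\begin{equation}
S_i(t+1)=\eta_i(t)\,\alpha_i\big(S_i(t);S_{i_1}(t),\ldots,S_{i_k}(t)\big).
\label{eq:memory}
\end{equation}
The threshold networks with memory studied in~\cite{MS} are of this form.

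\begin{theorem}\label{thm:memory}
There are positive absolute constants $k_0,p_0,\epsilon_0,c_0,L_1$ with the
following property. For $k\geq k_0$ and $0<p\leq p_0$, one can assign
time-independent rules of the form~(\ref{eq:memory}) to each wiring so that,
for every fixed $L\geq L_1$, w.h.p.\ there are at least $\rme^{c_0N/L}$ initial
states whose mean profiles $\E_xA(0,L)$ are pairwise at least $\epsilon_0$
apart.
\end{theorem}

The idea is that a directed path with self-inputs has a two-dimensional
space-time, in which errors can be corrected. Such a path can carry a
fault-tolerant cellular automaton, provided that the rest of the network
supplies a clock. The two ingredients below are proved in
Appendix~\ref{app:memory}.

\begin{proposition}\label{prop:chain}
There are integers $\ell,P,v_0$, a number $p_1>0$, two configurations
$\zeta^\pm\in\{-1,1\}^{\mathbb Z}$, and Boolean functions $f_{v,t}$ of two
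variables that depend only on $v\bmod\ell$ and $t\bmod P$, with the following
property. Let spins on $\mathbb Z$ evolve by
$S_v(t+1)=F_{v,t}(S_{v-1}(t),S_v(t))$, where the $F_{v,t}$ are independent
random Boolean functions with $\Pr(F_{v,t}\neq f_{v,t})\leq p_1$. If
$S(0)=\zeta^\pm$, then $\pm\E A_v(0,L)\geq1/8$ for all
$v\equiv v_0\pmod\ell$ and all $L\geq100P$.
\end{proposition}

\begin{proposition}\label{prop:wiring}
Let $Q=P+1$. If $k$ is large enough in terms of $P$, then w.h.p.\ the wiring
contains disjoint sets $U_a$, $a\in\mathbb Z_P$, and a path of at least
$N/(12Q)$ further sites, such that:
(a) every site of $U_{a+1}$ has three slots pointing into $U_a$;
(b) every site of the path has an input in each $U_a$;
(c) every site of the path but the first has its predecessor as an input.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let each site of $U_{a+1}$ take the majority of three chosen slots pointing
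into $U_a$. Start with $U_0$ at $+1$ and the other $U_a$ at $-1$. Without
noise, $U_a$ is $+1$ exactly at the times $t\equiv a\pmod P$, so these sets
form a clock.

Number the sites of the path $v=1,2,\ldots$. Site $v>1$ reads one chosen input
in each $U_a$. If the input from $U_a$ is the only one equal to $+1$, it
applies $f_{v,a}$ to its predecessor and itself; if the inputs have any other
form it outputs $+1$. All remaining sites receive constant rules. These rules
depend neither on time nor on $L$.

Let $L\geq L_1=\max\{100P,\ell\}$ and $L'=\ell\lceil L/\ell\rceil\leq2L$. Cut
the path into segments of $2L'$ sites. Discard the $o(N)$ segments whose first
site does not have a tree as its neighborhood of radius $2L'+L+1$. W.h.p.\
there remain $g\geq N/(25QL')$ segments.

In a remaining segment, the clock sites that are read are distinct, and their
ancestors to depth $L$ form disjoint trees. The clock rules have no
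self-input, so by the independence of diagonals the errors of these clock
sites are independent, both across sites and across times up to $L$. On a tree
the error probability $e_t$ obeys $e_0=0$ and $e_{t+1}\leq p+3e_t^2$. Hence
$e_t\leq2p$ if $p\leq1/12$. The functions effectively applied in the segment
are therefore independent, and each differs from $f_{v,t}$ with probability at
most $(2P+1)p$. Take $p_0=\min\{1/12,\,p_1/(2P+1)\}$.

Choose a sign for each remaining segment, and initialize the segment with the
restriction of $\zeta^+$ or $\zeta^-$ accordingly. Influence travels along the
path at speed at most one. Up to time $L$, the second half of each segment
thus has the same law as in an infinite chain of the kind considered in
Proposition~\ref{prop:chain}. Changing the sign of a segment therefore changes
the mean profile by at least $1/4$ at $L'/\ell$ of its sites.

By the Gilbert--Varshamov argument there are at least
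$\rme^{g/8}\geq\rme^{N/(400QL)}$ sign vectors that differ pairwise in at least
$g/4$ places. The squared distance between any two of the corresponding mean
profiles is at least
\[
\frac1N\cdot\frac g4\cdot\frac{L'}\ell\cdot\frac1{16}\geq\frac1{1600\,Q\ell}.
\]
This proves the theorem with $c_0=1/(400Q)$ and
$\epsilon_0=(1600\,Q\ell)^{-1/2}$.
\end{proof}

Theorems~\ref{thm:list} and~\ref{thm:memory} concern the same observable and
the same wiring. For $k\geq k_0$, $p\leq p_0$ and any fixed large $L$, the
largest number of $\epsilon_0$-separated mean profiles is bounded in $N$
without self-inputs and exponential in $N$ with them. In particular, a
self-input cannot be replaced by any fixed number of additional random inputs.

\section{Discussion\label{sec:discussion}}

We have bounded the number of macroscopically distinct activity patterns of a
noisy, randomly wired Boolean network, uniformly over its rules. The mechanism
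is a balance between two effects. To keep many patterns apart in the presence
of noise, the inputs of a site must fluctuate together from one pattern to
another. On a random wiring such dependence costs entropy, and in a large
family of patterns it can be paid for only by information that is fresh at
each time step. The noise leaves almost none of this information. If cell
types are identified with activity profiles, a repertoire that grows with the
number of genes thus requires something outside the
model~(\ref{eq:dynamics}), such as a structured wiring or self-regulation.

Positive noise is essential. For $p=0$, copying along the path of
Proposition~\ref{prop:wiring} already gives $\rme^{cN/L}$ separated profiles
over a window of length $L$. The dependence of $M$ on $k$ is also essential.
The first part of the proof of Proposition~\ref{prop:wiring} applies equally
when each class votes within itself. For $p\leq1/12$ it gives a number of
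independent majority modules proportional to $k$, so that $M\geq\rme^{ck}$ for
large $k$ and a small fixed $\epsilon$. Our upper bound on $M$ passes through
Ramsey's theorem and is far larger. The true growth with $k$ and $1/\epsilon$
remains to be determined.

The theorems have two further limitations. First, they concern single-site
activities. They do not exclude information that is stored only in high-order
correlations, and it would be interesting to know whether the mutual
information between $S(0)$ and $S(t)$ is at most $\epsilon N$ for all rules
once $t$ exceeds a constant. Second, Theorem~\ref{thm:memory} takes
$N\to\infty$ at fixed $L$, and uses elaborate rules at large connectivity. We
do not know how long the patterns can last at finite $N$, or whether simple
threshold rules with memory, such as those of~\cite{Li}, can sustain an
unbounded repertoire in the presence of noise.

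\appendix

\section{Counting arguments for the wiring\label{app:counting}}

\begin{proof}[Proof of Proposition~\ref{prop:bethe}]
We first count deterministic colorings. Let $\mathcal B$ be a finite set. For
$b\in\mathcal B^N$, let $\nu^b$ be the empirical law of the tuples
$(b_i,b_{i_1},\ldots,b_{i_k})$. For a law $\nu$ on $\mathcal B^{k+1}$ with
marginals $\nu_0,\ldots,\nu_k$, put
\[
F(\nu)=H(\nu)-\sum_{j=1}^kH(\nu_j).
\]
There are at most $\rme^{NH(\nu)}$ arrays $(b_i,y_{i1},\ldots,y_{ik})_{i\leq N}$
with empirical law $\nu$. For each of them, the probability over the wiring
that $b_{i_j}=y_{ij}$ for all $i,j$ is
\[
\prod_{i,j}\nu_0(y_{ij})
=\exp\Big[N\sum_{j=1}^k\sum_\sigma\nu_j(\sigma)\log\nu_0(\sigma)\Big]
\leq\exp\Big[-N\sum_{j=1}^kH(\nu_j)\Big].
\]
The expected number of $b$ with $\nu^b=\nu$ is thus at most $\rme^{NF(\nu)}$.
There are only polynomially many possible $\nu$. By Markov's inequality,
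w.h.p.\ the actual number is at most $\rme^{NF(\nu)+\sqrt N}$ for all $\nu$
simultaneously. Fix such a wiring. Then \emph{every} random $b$ satisfies
\begin{equation}
H(b)=H(\nu^b)+H(b\mid\nu^b)\leq N\,\E F(\nu^b)+o(N).
\label{eq:types}
\end{equation}

Now take $\mathcal B=\mathcal A^q$, and let $b$ consist of $q$ independent
copies of $c$, so that $H(b)=qH(c)$. Let $V$ be a uniform site, independent of
$b$. Then $\E\nu^b$ is the law of $(b_V,b_{V_1},\ldots,b_{V_k})$. Given $V=i$,
this tuple consists of $q$ independent samples of
$(c_i,c_{i_1},\ldots,c_{i_k})$. Their empirical law is a sufficient statistic
for $V$, and it takes at most $(q+1)^{|\mathcal A|^{k+1}}$ values. By the
concavity of entropy,
\begin{equation}
\E H(\nu^b)\leq H(\E\nu^b)
\leq q\Av_iH(c_i,c_{i_1},\ldots,c_{i_k})+|\mathcal A|^{k+1}\log(q+1).
\label{eq:star}
\end{equation}

For the marginals, conditioning on $V$ gives
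$H(\E\nu^b_j)\geq q\Av_iH(c_{i_j})$. For
$\sigma=(\sigma^1,\ldots,\sigma^q)\in\mathcal B$,
\begin{eqnarray*}
\Var\,\nu_j^b(\sigma)&=&\Av_i\Av_{i'}\Big[
\prod_{a=1}^q\Pr(c_{i_j}=c_{i'_j}=\sigma^a)\\
&&\qquad\qquad-\prod_{a=1}^q\Pr(c_{i_j}=\sigma^a)\Pr(c_{i'_j}=\sigma^a)\Big]
\leq q\lambda
\end{eqnarray*}
by~(\ref{eq:decorrelated}), since all the factors lie in $[0,1]$. Entropy is
bounded and uniformly continuous on the laws on $\mathcal B$. If $\lambda$ is
small enough in terms of $q$ and $\mathcal A$, it follows that
\begin{equation}
\E H(\nu_j^b)\geq H(\E\nu_j^b)-1\geq q\Av_iH(c_{i_j})-1 .
\label{eq:marginals}
\end{equation}
Combining (\ref{eq:types})--(\ref{eq:marginals}) and dividing by $qN$ gives
\[
\frac{H(c)}N\leq\Av_i\Big[H(c_i,c_{i_1},\ldots,c_{i_k})-\sum_jH(c_{i_j})\Big]
+\frac{|\mathcal A|^{k+1}\log(q+1)+k}q+o(1).
\]
The bracket equals the one in~(\ref{eq:bethe}). Choose $q$ so that the last
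fraction is at most $\delta/2$, and then choose $\lambda$.
\end{proof}

\begin{proof}[Proof of~(\ref{eq:outdegree})]
We have $\sum_vn_w(v)^2=N+X$, where $X$ counts the ordered pairs $i\neq i'$
with $i_w=i'_w$. Expose the pointers along the paths from $i$ and $i'$. Each
new pointer hits a site already seen with probability $O(1/N)$. If there is
only one such hit, the paths end at the same site exactly when they merge at
the same step. Hence $\Pr(i_w=i'_w)=|w|/N+O(N^{-2})$. In the same way, two
disjoint pairs both merge with probability $|w|^2/N^2+O(N^{-3})$, and two
pairs with exactly one common site both merge with probability $O(N^{-2})$.
So $X$ has mean $|w|N+O(1)$ and variance $O(N)$, and Chebyshev's inequality
applies.
\end{proof}

\section{Construction of the network with memory\label{app:memory}}

We use the following theorem of G\'acs~\cite{Gacs}. There are a finite set of
states $\{-1,1\}^b$, a transition function $\mathrm{Tr}$ of three states, a
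distinguished bit of the state, two initial configurations $\omega^\pm$ on
$\mathbb Z$, and a number $\gamma>0$, with the following property. Let
$\omega(x,u)$, $x\in\mathbb Z$, $u=0,1,\ldots$, be any random evolution
started from $\omega^\pm$. Say that cell $x$ is \emph{faulty} at step $u+1$ if
\[
\omega(x,u+1)\neq\mathrm{Tr}\big(\omega(x-1,u),\omega(x,u),\omega(x+1,u)\big).
\]
Suppose that, for every $n$ and conditionally on the evolution up to step $u$,
any $n$ given cells are all faulty at step $u+1$ with probability at most
$\gamma^n$. Then for all $x$ and $u$ the distinguished bit of $\omega(x,u)$
equals $\pm1$, respectively, with probability at least $2/3$.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
View the chain as a tape of one-bit registers. Register $r$ sits on site
$r+\sigma(t)$ at time $t$, where $\sigma(0)=0$ and $\sigma$ increases by $0$
or $1$ at each step. In a step where $\sigma$ stays fixed, each register $r$
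can be replaced by any function of registers $r-1$ and $r$. In a step where
$\sigma$ increases, it can be replaced by any function of registers $r$ and
$r+1$.

Divide the tape into blocks of $\ell$ registers, and perform the same
operation in all blocks. We can reset a register, copy a neighbor into it, or
replace it by its NAND or XOR with either neighbor. Three XOR operations
exchange two adjacent registers, also across a block boundary. Products of
these exchanges swap any register of each block with any differently numbered
register of the same or the next block.

Let $b$ registers of a block hold the state of a cell, and use the others as
work space. If $\ell$ is large enough, a fixed sequence of operations resets
the work space, fetches copies of the two neighboring states, evaluates a NAND
circuit for $\mathrm{Tr}$, and writes the result in the state registers.
Append pure shifts until $\sigma$ is a multiple of $\ell$, and let $P_1$ be
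the number of steps used so far. Then append $9P_1$ steps in which every site
keeps its value, and repeat the whole sequence with period $P=10P_1$. This
defines functions $f_{v,t}$ that depend only on $v\bmod\ell$ and $t\bmod P$.
Let $\zeta^\pm$ encode $\omega^\pm$, and let $v_0$ be the position of the
distinguished bit within a block.

In the noisy chain, let $\omega(x,u)$ be the content of the state registers of
block $x$ at time $uP$. Call $(v,t)$ a \emph{mishap} if
$F_{v,t}\neq f_{v,t}$. Because the work space is reset, cell $x$ can be faulty
at step $u+1$ only if a mishap occurs during that period in the backward light
cone of its block. This cone has at most $P(\ell+P)$ points, and the cones of
cells at distance $P+1$ or more are disjoint. Among any $n$ cells, at least
$n/(P+1)$ therefore have disjoint cones. The mishaps of a period are
independent of one another and of the past. So the conditional probability
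that the $n$ cells are all faulty is at most
$[P(\ell+P)p_1]^{n/(P+1)}\leq\gamma^n$, provided that $p_1$ is small enough.
The theorem of G\'acs thus applies to $\omega$.

Take also $Pp_1\leq1/100$, and let $v\equiv v_0\pmod\ell$. During the last
nine tenths of a period, $S_v(t)$ equals the distinguished bit of some cell at
the end of that period, unless a mishap occurs at $v$ in between. At these
times $\pm\E S_v(t)\geq2(2/3-1/100)-1>0.3$. The average of $\pm\E S_v(t)$ over
a full period is then at least $0.9\times0.3-0.1=0.17$. For $L\geq100P$ the
incomplete last period makes up less than $1/100$ of the window, and
$\pm\E A_v(0,L)\geq0.99\times0.17-0.01>1/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wiring}]
Fix $Q$ disjoint classes $V_a$, $a\in\mathbb Z_P$, and $V_*$, each of
$n=\lfloor N/Q\rfloor$ sites.

Let $U\subseteq V_a$ be a fixed set of at least $n/2$ sites. If $k/Q$ exceeds
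a suitable absolute constant, a given site has fewer than three slots pointing
into $U$ with probability at most $1/25$. The probability that this happens
for more than half of $V_{a+1}$ is at most $2^n25^{-n/2}=(2/5)^n$. By a union
bound over the at most $P2^n$ choices of $a$ and $U$, w.h.p.\ it happens for
none of them. Start from $U_a=V_a$, and repeatedly replace each $U_{a+1}$ by
the set of sites of $V_{a+1}$ that have three slots pointing into $U_a$. The
sets decrease and always keep at least $n/2$ sites. Their limits satisfy (a).

These sets do not depend on the pointers of the sites in $V_*$. Given the
sets, the sites of $V_*$ independently have an input in every $U_a$ with
probability at least $1-P(1-1/(3Q))^k$, which exceeds $3/4$ for large $k$. So
w.h.p.\ at least $n/2$ of them do. Call these sites usable.

Let $m=\lceil n/5\rceil$. The probability that there are two disjoint subsets
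of $V_*$ of size $m$, with no slot of the first pointing into the second, is
at most $4^n(1-m/N)^{km}$. This tends to zero if $k\geq50Q$. Following
\cite{BKS}, run a depth-first search along pointers among the usable sites. At
some moment the finished and the unvisited sites are equal in number. No slot
points from the former to the latter, so each set has fewer than $m$ sites.
The remaining usable sites are on the stack, and they form a directed path of
at least $n/2-2m\geq N/(12Q)$ sites when $N$ is large. Read in reverse order,
this path satisfies (b) and (c).
\end{proof}

\end{document}
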